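# Convergence of the Gibbs sampler for Dempster's random polytopes with any number of categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence rate of the Gibbs sampler of Jacob, Gong, Edlefsen and Dempster for Dempster–Shafer inference in Categorical distributions. Rates were previously available for two categories only. For any fixed number of categories, the relaxation time and the Wasserstein mixing time have the order of the second largest count. The total variation mixing time is larger by a factor of order at most $\log N$, where $N$ is the sample size. The bounds hold for all counts and all starting points, with constants polynomial in the number of categories. When the counts grow proportionally, we prove a total variation cutoff and identify its location. With three equal counts it occurs after $(7/72)N\log N$ sweeps.

## 1 Introduction

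Suppose that $N$ independent draws from a Categorical distribution fall into $K$ categories, with counts $N_1,\ldots,N_K$. In the approach of Dempster (1966, 1972), what these counts say about the parameter is described by a random convex polytope in the simplex. Jacob et al. (2021) made the approach practical by constructing a Gibbs sampler for this polytope. To use their algorithm one needs to know how long to run it.

For $K=2$ the sampler reduces to a scalar autoregression. Jacob et al. (2021, Section 3.4 and Appendix C) deduced that its Wasserstein mixing time grows at most linearly in $N$, and stays bounded if one count is fixed. They posed the extension to $K\ge3$ as an open problem. Diaconis and Wang (2021) showed that the rate for $K=2$ is exact, related the chain to the donkey walk of Letac (2002), and asked for a multivariate form of the recursion. We know of no rate for $K\geq3$, where each update involves shortest paths in a random graph.

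The general theory of Gibbs samplers for log-concave targets has advanced since then. Ascolani et al. (2024) prove entropy contraction for random scans with smooth, strongly log-concave targets. Goyal et al. (2025) treat random and systematic scans under isoperimetry and regularity of the conditionals. Fernandez V (2026) and Kook and Vempala (2026) study single-coordinate moves in convex bodies. These results do not directly cover the present sampler, which updates blocks in a fixed order, for a non-uniform target concentrated near the boundary of its support.

This article solves the problem for every $K$. Let $n$ be the second largest count. Up to factors polynomial in $K$, the relaxation time and the Wasserstein mixing time both equal $n$, and the total variation mixing time is at most $n\log N$. When $K$ is fixed and the frequencies have positive limits, we also find the leading constant of the total variation mixing time.

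Section 2 writes the sampler as a chain on weighted graphs. Section 3 proves the bounds for arbitrary counts (Theorem 3.1), and Section 4 proves the cutoff (Theorem 4.2). Section 5 evaluates the cutoff constant for two and three categories, and Section 6 lists the questions that remain. Auxiliary calculations are in the appendices.

## 2 The sampler as a chain on weighted graphs

Write $[K]=\{1,\ldots,K\}$ and let $\Delta$ be the probability simplex in $\mathbb R^K$. As in Jacob et al. (2021), who add empty categories after sampling, all counts are at least one. Let $p_k=N_k/N$, let $r$ be the index of a largest count, and set
$$n=\max_{k\ne r}N_k,\qquad m=n+K^2,\qquad \tau=K^4m .$$
The letters $c,C$ denote positive constants that may change from line to line. They are universal except in Section 4. We write $\log_+=\max(\log,0)$.

### 2.1 Feasible sets and updates

Dempster's model attaches an independent uniform point $u_i\in\Delta$ to each observation. Inference depends on these points through the weights $w_{k\ell}=\log\min_i(u_{i,\ell}/u_{i,k})$, where the minimum runs over the observations in category $k$. Thus $w_{kk}=0$, and $w\in\mathbb R^{K(K-1)}$ is a weighting of the complete directed graph on $[K]$. We call $(w_{k\ell})_{\ell\ne k}$ its $k$-th row. The value of a path is the sum of its weights. The polytope of interest is
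$$\mathcal F(w)=\{\theta\in\Delta:\ \theta_\ell\le e^{w_{k\ell}}\theta_k\ \text{ for all }k,\ell\}.$$
It is non-empty exactly when $w$ belongs to the convex cone $\mathcal C$ of weightings without negative cycles (Jacob et al., 2021, Proposition 3.1). The target $\nu$ is the law of $w$ given $w\in\mathcal C$.

For $w\in\mathcal C$, let $d(\ell,k)$ be the smallest value of a path from $\ell$ to $k$. Define $\theta^k\in\Delta$ by $\theta^k_\ell\propto e^{-d(\ell,k)}$. This point is feasible and does not depend on row $k$. Put $M_k=\theta^k_k$ and $y_k=1/\sum_\ell e^{w_{k\ell}}$. Every $\theta\in\mathcal F(w)$ satisfies
$$\frac{\theta^k_\ell}{\theta^k_k}\le\frac{\theta_\ell}{\theta_k}\le e^{w_{k\ell}},\qquad\text{hence}\qquad y_k\le\theta_k\le M_k. \tag{2.1}$$

Under the target, given the other points, those of category $k$ are independent and uniform on the simplex obtained from $\Delta$ by moving its $k$-th vertex to $\theta^k$ (Jacob et al., 2021, Proposition 3.2). Such a point has ratios $(\theta^k_\ell+E_\ell/E_k)/\theta^k_k$, with independent standard Exponential variables $E_\ell$. The coordinatewise minimum of $N_k$ copies of $(E_\ell/E_k)_{\ell\neq k}$ has joint survival function $(1+\sum_\ell a_\ell)^{-N_k}$. It can therefore be written $\xi_{k\ell}=E_{k\ell}/G_k$, with standard Exponential $E_{k\ell}$ and $G_k\sim\text{Gamma}(N_k)$, all independent. The update of row $k$ is then
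$$w_{k\ell}\leftarrow\log\frac{\theta^k_\ell+\xi_{k\ell}}{\theta^k_k}=s_{k\ell}-d(\ell,k),\qquad s_{k\ell}=\log\Big(1+\frac{\xi_{k\ell}}{\theta^k_\ell}\Big). \tag{2.2}$$
In particular,
$$y_k\leftarrow M_ke^{-\zeta_k},\qquad \zeta_k=\log\Big(1+\sum_{\ell\ne k}\xi_{k\ell}\Big)\overset{d}{=}\sum_{i=0}^{K-2}\frac{E_i}{N_k+i}, \tag{2.3}$$
because $e^{-\zeta_k}\sim\text{Beta}(N_k,K-1)$. Hence $N_k\zeta_k$ is stochastically smaller than a Gamma$(K-1)$ variable.

A sweep updates rows $1,\ldots,K$ in turn. We denote its kernel by $P$ and the chain by $(w^{(t)})$. After one sweep, the law of the points $(u_i)$ given $w$ is the same as under the target. Total variation distances are thus the same for the points and for $w$.

The survival function above also describes $(e^{w_{k\ell}})_{\ell\ne k}$ before conditioning. So $\nu$ has the density
$$\varrho(w)=\frac{\mathbf 1(w\in\mathcal C)}{Z}\prod_k\kappa_kh_k(w),\qquad h_k(w)=y_k^{N_k+K-1}\prod_{\ell\ne k}e^{w_{k\ell}}, \tag{2.4}$$
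where $\kappa_k=\Gamma(N_k+K-1)/\Gamma(N_k)$ and $Z$ is the unconditional probability of $\mathcal C$. Each $h_k$ is log-concave and depends on row $k$ only. The update (2.2) has density $\kappa_kh_k/M_k^{N_k}$ on its support.

### 2.2 Concentration of the target

We use two known facts about $\nu$.

**Lemma 2.1** (Dempster, 1972). *We have $Z=N_1!\cdots N_K!/N!$. Under $\nu$, the point $\theta^k$ is Dirichlet with parameters $N_\ell+\mathbf 1(\ell=k)$, $\ell\in[K]$.*

Distance from the frequencies $p$ will be measured by
$$V(\theta)=\sum_kN_k\log\frac{p_k}{\theta_k},\qquad Q(w)=\sum_kN_k\log\frac{p_k}{y_k}.$$
By (2.1), $0\le V\le Q(w)$ on $\mathcal F(w)$. The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *(a) $\mathbb E_\nu e^{V(\theta^1)/2}\le2^K$ and $\mathbb E_\nu e^{Q/(2K+2)}\le 2^K$.*

*(b) Let $V(\theta)\le L$, $z_k=\log(\theta_k/p_k)$ and $R=\sqrt{nL}+L$. Then $N_k\max(|z_k|,|z_r|)\le2R$ for $k\ne r$. Moreover $\sum_kN_k|z_k|\le4KR$, and $e^{z_k}\le2+2L$ for all $k$.*

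**Lemma 2.3.** *There are numbers $\bar h_k>0$ with the following property. Let $L\ge2K$ and $U=K(\sqrt{mL}+L)$. Then $\sum_k\log_+(h_k(w)/\bar h_k)\le CU$ whenever $\mathcal F(w)$ contains a point with $V\le L$, and $\mathbb E_\nu\sum_k\log_+(\bar h_k/h_k)\le CU$.*

## 3 Rate of convergence

### 3.1 Statement and strategy

Let $\|P^t\|$ be the operator norm on mean-zero functions in $L^2(\nu)$. The relaxation time is the first $t$ with $\|P^t\|\le1/2$. Let $t_{\rm TV}(\varepsilon)$ be the first $t$ such that $\|P^t(w,\cdot)-\nu\|_{\rm TV}\le\varepsilon$ for all $w\in\mathcal C$. Define $t_{\rm W}(\varepsilon)$ likewise from the 1-Wasserstein distance between the laws of the polytope, where polytopes are compared in the Hausdorff distance of the $\ell_1$ norm.

**Theorem 3.1.** *For all $K\ge2$, all counts, all integers $t\ge1$ and all $\varepsilon\in(0,1/2]$,*

*(a)* $\quad 1-\dfrac{8Kt}{n}\le\|P^t\|\le\exp\Big(-\dfrac{ct}{K^4(n+K^2)}\Big)$;

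*(b)* $\quad t_{\rm W}(\varepsilon)\le CK^5(n+K)\log(K/\varepsilon)\quad$ *and* $\quad t_{\rm W}(1/4)\ge\dfrac n{12K}$;

*(c)* $\quad t_{\rm TV}(\varepsilon)\le CK^5(n+K)\log(N/\varepsilon)\quad$ *and* $\quad t_{\rm TV}(1/4)\ge\dfrac n{4K}\log\dfrac N{4n}$.

The bounds do not depend on the labels of the categories, so they hold for every fixed scan order.

The main step is to show that no set of measure at most $1/2$ is nearly invariant under all row updates. We first translate such a set away from the boundary of $\mathcal C$. We then move it slightly towards the bulk of $\nu$, which increases its measure by log-concavity. The translation leaves enough room to make the second move one row at a time.

Deriving isoperimetry by interpolation towards a typical set follows Bobkov (1999). The use of partial triangular maps for Gibbs samplers is due to Ascolani et al. (2024); see also the transport argument of Fernandez V (2026). The passage from sets to densities is the profile method of Lovász and Kannan (1999) and Goel et al. (2006).

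### 3.2 Expansion of sets

**Proposition 3.2.** *Let $A_0,\ldots,A_K$ be Borel sets such that, for $k\in[K]$, membership in $A_k$ does not depend on row $k$. If $\nu(A_0)\le e^{-a}$ with $a\ge\log2$, then*
$$\mathcal D:=\sum_{k=1}^K\nu(A_{k-1}\triangle A_k)\ \ge\ \frac cK\min\Big\{1,\sqrt{\frac a{Km}}\Big\}\,\nu(A_0).$$

*Proof.* We may assume that $\nu(A_0)=e^{-a}$ and $\mathcal D\le\nu(A_0)/10$.

*Moving one row at a time.* Let $T$ be a map defined on $A\subset A_0$. Let $T_kw$ have the first $k$ rows of $Tw$ and the remaining rows of $w$. Suppose that
$$\nu(w\in A:T_kw\in B)\le\Lambda\,\nu(B)\quad\text{for all Borel }B\text{ and }0\le k\le K. \tag{3.1}$$
We have $T_{k-1}w\in A_k$ if and only if $T_kw\in A_k$. So if $w\in A$ and $Tw\notin A_0$, then either $T_{k-1}w\in A_{k-1}\setminus A_k$ for some $k$, or $T_Kw\in A_K\setminus A_0\subset\bigcup_k(A_k\setminus A_{k-1})$. Therefore
$$\nu(w\in A:Tw\notin A_0)\le\Lambda\mathcal D. \tag{3.2}$$

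*Leaving the boundary.* Let $\delta_k=1/(20KN_k)$, and let $w+\delta$ be $w$ with $\delta_k$ added to each entry of row $k$, for every $k$. Increasing weights preserves $\mathcal C$, and $h_k(w+\delta)\ge e^{-N_k\delta_k}h_k(w)$. So this translation satisfies the bound in (3.1) on the whole space, with $\Lambda=e^{1/20}$. Put $L=2(a+K+3)$ and
$$\mathcal G=\{w:\ V(\theta)\le L\text{ for some }\theta\in\mathcal F(w-\delta)\}.$$
This set is convex: writing $\theta_k\propto e^{x_k}$, the function $V$ is convex in $x$ and the feasibility constraints are linear in $(w,x)$. By Lemma 2.2(a), $\nu(w+\delta\notin\mathcal G)\le e^{-a}/20$. It follows that $\nu(\mathcal G)\ge e^{-1/20}(1-1/40)>0.92$. From now on let $A=A_0\cap\mathcal G$. Applying (3.2) to the translation on $A_0$ gives
$$e^{1/20}\nu(A)\ge\nu(A_0)-e^{1/20}\mathcal D-\nu(A_0)/20,$$
so $\nu(A)\ge\nu(A_0)/2$.

*Moving towards the bulk.* By Lemma 2.3 and Markov's inequality, there are a universal $C_1\ge320$ and a set $\mathcal B\subset\mathcal G$ with $\nu(\mathcal B)\ge0.9$ such that
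$$\sum_k\log_+\frac{h_k(w)}{h_k(w')}\le C_1U\qquad\text{for all }w\in\mathcal G,\ w'\in\mathcal B. \tag{3.3}$$
Let $\Phi$ be the increasing triangular map from $\nu(\cdot\mid A)$ to $\nu(\cdot\mid\mathcal B)$, recalled in Appendix B. Set $\alpha=1/(C_1U)$ and $Tw=(1-\alpha)w+\alpha\Phi(w)$.

We first check that each $T_kw$ lies in $\mathcal C$. Let $\theta,\theta'$ witness that $w,\Phi(w)\in\mathcal G$, and put $v_j=\log(\theta'_j/\theta_j)-\log(\theta'_r/\theta_r)$. Since $v_r=0$, Lemma 2.2(b) gives $N_j|v_j|\le8R$ for all $j$. As $U\ge KR$, we get $2\alpha|v_j|\le\delta_j$. The entries $w_{j\ell}$ and $(Tw)_{j\ell}$ are both at least
$$\log(\theta_\ell/\theta_j)+\delta_j-\alpha|v_j|-\alpha|v_\ell|.$$
A cycle in $T_kw$ thus has value at least the sum of $\delta_j-2\alpha|v_j|$ over its vertices, which is non-negative.

Log-concavity of the $h_j$ and (3.3) now give $\varrho(T_kw)\ge\varrho(w)/e$. The map $T_k$ is increasing and triangular. Each of its diagonal derivatives is either $1$ or
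$$1-\alpha+\alpha\,\partial_i\Phi_i\ge\max\{1-\alpha,(\partial_i\Phi_i)^\alpha\}.$$
Since $U\ge K^2$, their product is at least $(1-\alpha)^{K^2}\ge1/2$. By (B.1), condition (3.1) holds with $\Lambda=2e$.

For the full map $T$, log-concavity and (B.2) give
$$\varrho(Tw)\prod_i(1-\alpha+\alpha\,\partial_i\Phi_i)\ge\varrho(w)^{1-\alpha}\Big(\varrho(\Phi(w))\prod_i\partial_i\Phi_i\Big)^\alpha=\varrho(w)\Big(\frac{\nu(\mathcal B)}{\nu(A)}\Big)^{\alpha}\ge e^{\alpha a/2}\varrho(w).$$
By (B.1), $\nu(w\in A:Tw\in A)\le e^{-\alpha a/2}\nu(A)$. Convexity gives $Tw\in\mathcal G$, so $Tw\notin A$ implies $Tw\notin A_0$. Then (3.2) yields
$$2e\,\mathcal D\ge(1-e^{-\alpha a/2})\,\nu(A_0)/2 .$$
Finally $\alpha a\le1$, and $U/a\le CK(1+\sqrt{Km/a})$ because $a\ge\log 2$. The claim follows. ∎

### 3.3 Decay of densities

Let $f_0=f\in L^2(\nu)$, and let $f_k$ be the conditional expectation of $f_{k-1}$ given all rows but the $k$-th. Then $f_K=P^*f$. If $f$ is the density of the current state with respect to $\nu$, then $f_K$ is the density one sweep later. By orthogonality,
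$$\mathcal E:=\|f\|_2^2-\|f_K\|_2^2=\sum_k\|f_k-f_{k-1}\|_2^2 .$$

**Proposition 3.3.** *(a) $\|P\|\le e^{-c/\tau}$.*

*(b) Let $H_0>H_1\ge4$. If a density satisfies $\log\|f\|_2^2\le H_0$, this quantity is at most $H_1$ after $C\{K^3H_0+\tau\log(H_0/H_1)\}$ sweeps.*

*(c) For $w\in\mathcal C$, the density of $P(w,\cdot)$ is at most $e^{H(w)}$, where $H(w)=Q(w)+K\log(en)$. For $\varepsilon\le 1/2$, the chain started at $w$ is within $\varepsilon$ of $\nu$ in total variation after $C\{K^3H(w)+\tau\log(H(w)/\varepsilon)\}$ sweeps.*

*Proof.* Suppose $\nu(f>\mu)\le e^{-a}\le1/2$, and let $g_k=(f_k-\mu)_+$. Jensen's inequality gives $\|g_k\|_2\le\|g_0\|_2$. Apply Proposition 3.2 to the sets $\{g_k^2>x\}$ and integrate over $x>0$. With the Cauchy–Schwarz inequality,
$$\frac cK\min\Big\{1,\sqrt{\frac a{Km}}\Big\}\|g_0\|_2^2\le\sum_k\|g_k^2-g_{k-1}^2\|_1\le2\|g_0\|_2\sqrt{K\mathcal E}.$$
Thus
$$\mathcal E\ge c\min\{K^{-3},a/\tau\}\,\|(f-\mu)_+\|_2^2. \tag{3.4}$$
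Applying (3.4) to $f$ and $-f$ at a median gives $\mathcal E\ge c\operatorname{Var}_\nu(f)/\tau$, which proves (a).

For (b), let $f$ be a density with $\|f\|_2^2=e^H$, $H\ge4$, and take $\mu=e^H/4$. Then $\nu(f>\mu)\le e^{-H/2}$ and $\|(f-\mu)_+\|_2^2\ge e^H-2\mu=e^H/2$. By (3.4), one sweep lowers $H$ by at least $c\min\{K^{-3},H/\tau\}$. Iterating proves (b).

For (c), row $k$ is unchanged until its own update, so $M_k\ge y_k(w)$ at that time. By (2.4), the density of $P(w,\cdot)$ with respect to $\nu$ is at most $Z\prod_ky_k(w)^{-N_k}$. Stirling's bounds give $Z\le(en)^K\prod_kp_k^{N_k}$, which proves the first claim. The second follows from (b) with $H_1=4$, and then (a). ∎

### 3.4 Leaving the initial state

The function $Q$ is unbounded on $\mathcal C$. The next lemma shows that it soon takes moderate values, whatever the starting point.

**Lemma 3.4.** *Let $u\ge\log(2K)$ and $t\ge CKnu$. From any initial state, $Q(w^{(t)})\le CK^2nu+Ne^{-u}$ with probability at least $1-e^{-u}$.*

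*Proof.* Fix $\ell$. A round consists of the $K$ updates following an update of row $\ell$, so it ends with the next such update. Let $y$ be the value of $y_\ell$ at the start of a round and $M$ the value of $M_\ell$ at its end. Then $M\ge y$, and the next round starts from $Me^{-\zeta_\ell}$.

*An additive gain.* At the end of the round, the last edge of a shortest path to $\ell$ provides $j\neq\ell$ with $d(j,\ell)=w_{j\ell}$. Hence $M=\theta^\ell_je^{w_{j\ell}}\ge y_je^{w_{j\ell}}$. When row $j$ was updated we had $\theta^j_\ell\ge y$, so (2.2) and (2.3) give
$$M\ge\min_{j\ne\ell}\,(y+\xi_{j\ell})e^{-\zeta_j}=y+\min_{j\ne\ell}\frac{E_{j\ell}-y\sum_iE_{ji}}{G_j+\sum_iE_{ji}}.$$
Consider the three events
$$\min_{j\ne\ell}E_{j\ell}\ge\frac1{8K},\qquad\sum_{j\ne\ell}\sum_iE_{ji}\le8K^2,\qquad\sum_{j\ne\ell}\Big(G_j+\sum_iE_{ji}\Big)\le8K(N-N_\ell).$$
Each has probability at least $7/8$. Call the round successful if all three hold. Put $y_*=1/(128K^3)$, and note that $Kn/(N-N_\ell)\ge p_\ell$ for every $\ell$, including $r$. In a successful round, $M\ge\min(y_*,\,y+y_*p_\ell/n)$. By induction, after any stretch of rounds containing $n$ successes,
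$$\log(p_\ell/y_\ell)\le\log(1/y_*)+\textstyle\sum\zeta_\ell, \tag{3.5}$$
where the sum runs over the stretch.

In $q$ rounds, Chernoff bounds show that there are at least $q/4$ successes and that $N_\ell\sum\zeta_\ell\le2Kq$, except with probability $2e^{-cq}$. For $\ell\ne r$, apply this to the last $q=\lceil Cnu\rceil$ rounds. We obtain $N_\ell\log(p_\ell/y_\ell)\le CKnu$ at time $t$, except with probability $e^{-3u}$.

*The largest category.* Now take $\ell=r$ and $x=1/(2Kn)$. By (2.2), just after row $j$ is updated, every cycle through $j$ has value at least $\min_is_{ji}$. Given the past, this minimum is at least $x$ with probability
$$\{1+(e^x-1)(1-\theta^j_j)\}^{-N_j}\ge e^{-N_jx}.$$
The value of a cycle changes only when one of its vertices is updated. Since $N-N_r\le Kn$, with conditional probability at least $e^{-1/2}$ all cycles of length two or more have value at least $x$ just before the round ends. In that case $e^{-d(i,r)}\le e^{-x}e^{w_{ri}}$ for $i\neq r$, so $1/M-1\le e^{-x}(1/y-1)$.

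Let $\varphi_\beta(v)=\log\{1+\beta(e^v-1)\}$. A round therefore takes $v=\log(1/y_r)$ to at most $\varphi_\beta(v)+\zeta_r$, where $\beta=e^{-x}$ on the event just described and $\beta=1$ otherwise. These maps are increasing and 1-Lipschitz, and $\varphi_\beta\circ\varphi_{\beta'}=\varphi_{\beta\beta'}$.

Since $p_r\ge1/K$, a first stretch of $\lceil Cnu\rceil$ rounds gives $v\le\log(K/y_*)+\sum\zeta_r$ by (3.5). Over a further $\lceil CKnu\rceil$ rounds, ending at time $t$, the product of the factors $\beta$ is at most $e^{-u}y_*/K$. Then $v\le e^{-u}+\sum\zeta_r$, with the sum over both stretches, and $N_r\sum\zeta_r\le CK^2nu$. By Chernoff bounds, all of this holds except with probability $e^{-3u}$. Summing over categories completes the proof. ∎

### 3.5 Proof of Theorem 3.1

*Upper bounds.* Proposition 3.3(a) gives the upper bound in (a). For (c), apply Lemma 3.4 with $u=\log(2N/\varepsilon)$. Except with probability $\varepsilon/2$, the chain reaches a state with $H(w)\le CK^2nu$. Proposition 3.3(c) then requires $C(K^5n+\tau)u$ further sweeps, and $\tau\le K^5(n+K)$.

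For (b), put $H_1=\varepsilon^2N/(256K)$. If $H_1<K+2\log(16/\varepsilon)$, then $\log N\le C\log(K/\varepsilon)$. The claim then follows from (c), because the metric is bounded by 2.

Otherwise apply Lemma 3.4 with $u=\log(1024K/\varepsilon^2)$. Except with probability $e^{-u}$, the chain reaches a state with $H(w)\le CK^2nu+H_1/4$. Either $H(w)\le H_1$, or else $H(w)\le CK^2nu$ and $\log(H(w)/H_1)\le Cu$. By Proposition 3.3, after $C(K^5n+\tau)u$ further sweeps the density satisfies $\|f\|_2^2\le e^{H_1}$.

Under any such density, including $f=1$, the Cauchy–Schwarz inequality and Lemma 2.2(a) give
$$\mathbb P(Q>\varepsilon^2N/32)\le(2^Ke^{-H_1})^{1/2}\le\varepsilon/16 .$$
By Pinsker's inequality, every feasible $\theta$ satisfies $\|\theta-p\|_1\le\sqrt{2Q/N}$. The current polytope and a stationary one are thus both within $\varepsilon/4$ of $\{p\}$, except with probability $3\varepsilon/16$. The Wasserstein distance is therefore at most $\varepsilon$.

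*Lower bounds.* Choose $j\ne r$ with $N_j=n$. For (a), run the chain at stationarity. Let $\zeta_i^-$ and $\zeta_i^+$ be the values of $\log(M_j/y_j)$ just before and just after the $i$-th update of row $j$. Over $t$ sweeps, $\log y_j$ changes by $\sum_{i\le t}(\zeta_i^--\zeta_i^+)$.

The $\zeta_i^+$ are independent with the law in (2.3). So are the $\zeta_i^-$, since the time reversal is the same sampler with the opposite scan order. The change therefore has second moment at most $4tK/n^2$. Under $\nu$, the variables $M_j$ and $M_j/y_j$ are independent, so Lemma 2.1 and $N\geq 2n$ give
$$\operatorname{Var}_\nu(\log y_j)\ge\operatorname{Var}_\nu(\log M_j)=\sum_{i=n+1}^Ni^{-2}\ge\frac1{4n}.$$
The autocorrelation of $\log y_j$ at lag $t$ is thus at least $1-8Kt/n$.

For (b) and (c), start from $w_{k\ell}=\log(\theta_\ell/\theta_k)$ with $\theta_j$ arbitrarily close to 1. At time $t$ we have $M_j\ge y_j\ge\theta_j\exp(-\sum\zeta_j)$, and $\mathbb E\sum\zeta_j\le t(K-1)/n$. On the other hand,
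$$\mathbb E_\nu M_j=\frac{n+1}{N+1}\le\min\Big(\frac23,\frac{2n}N\Big).$$
As $M_j$ is a 1-Lipschitz function of the polytope, the worst-case Wasserstein distance is at least $1/3-tK/n$. This proves (b). If $e^{-4tK/n}>4n/N$, Markov's inequality shows that $\{M_j\ge4n/N\}$ has probability above $3/4$ at time $t$, and at most $1/2$ under $\nu$. This proves (c). ∎

## 4 Cutoff for proportional counts

In this section $K$ is fixed, $N\to\infty$, and $p\to p^\infty$, where $p^\infty$ has positive entries. Constants may depend on $K$ and $p^\infty$. The polytope then has diameter of order $1/N$. Its shape is renewed in a few sweeps, whereas its position needs order $N$ sweeps to relax.

We separate these time scales with Poisson equations, as in stochastic approximation (Benveniste et al., 1990). Cutoff then arises when the mean position contracts to the scale of the fluctuations, as for mean-field chains (Levin et al., 2010; Jonasson, 2026). The lower bound adapts the eigenfunction method of Wilson (2004).

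### 4.1 Position and shape

Let $\Psi(w,s)$ be the result of replacing $w_{k\ell}$ by $s_{k\ell}-d(\ell,k)$ for $k=1,\ldots,K$ in turn. For a vector $x$, write $(\nabla x)_{k\ell}=x_\ell-x_k$. The map $\Psi$ is positively homogeneous in $(w,s)$, and $\Psi(w+\nabla x,s)=\Psi(w,s)+\nabla x$.

The position of $w$ is $x(w)=(-d(\ell,1))_{\ell\in[K]}$, viewed in $\mathbb R^{K-1}$ since its first entry is zero. The shape is $\sigma=N(w-\nabla x(w))$. Shapes are the elements of $\mathcal C$ with position zero. Their entries are non-negative, and every vertex has a path of value zero to vertex 1. With $S=Ns$, a sweep reads
$$x'=x+\frac{D(\sigma,S)}N,\qquad\sigma'=\Psi(\sigma,S)-\nabla D(\sigma,S),\qquad D(\sigma,S)=x(\Psi(\sigma,S)). \tag{4.1}$$

Let $|S|$ be the sum of the entries of $S$. By (2.1) and (2.2), every log-ratio changes by at most $\max_\ell s_{k\ell}$ between the point $\theta^k$ used in one update and the point used in the next. Consequently, within a sweep,
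$$\|D(\sigma,S)\|_\infty\le|S|,\qquad|\log\theta^k_\ell-\log\theta^1_\ell|\le|S|/N. \tag{4.2}$$

For $\theta$ with $\theta_\ell\propto e^{x_\ell}$, the *frozen chain* is the chain on shapes obtained from (4.1) by drawing $S$ independently at each sweep from the density
$$e_\theta(S)=\prod_{k\ne\ell}p_k\theta_\ell\exp(-p_k\theta_\ell S_{k\ell}).$$
It depends on $(p,\theta)$ but not otherwise on $N$.

**Lemma 4.1.** *The frozen chain satisfies a one-step Doeblin condition, uniformly for $p,\theta$ in compact subsets of the interior of $\Delta$.*

*Proof.* Fix a shape $\sigma$ and $w'\in[0,1]^{K(K-1)}$. We have $\Psi(\sigma,S)=w'$ when $S_{k\ell}=w'_{k\ell}+d(\ell,k)$, with $d$ computed from the rows of $w'$ before $k$ and the other rows of $\sigma$. This distance lies in $[0,K]$. Indeed one can follow the zero path of $\sigma$ to vertex 1 and then, if $k>1$, the edge $(1,k)$.

The map from $S$ to $w'$ translates each row by a function of the earlier rows, so it preserves volume. Hence $\Psi(\sigma,S)$ has a density bounded below on the unit cube, uniformly in $\sigma$. The new shape is a function of $\Psi(\sigma,S)$. ∎

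Let $b(x)$ be the stationary mean of $D(\sigma,S)$ in the frozen chain, and let $x^*_\ell=\log(p_\ell/p_1)$. Define
$$J(p)=-\frac{\partial b}{\partial x}(x^*),\qquad\lambda(p)=\min\{\operatorname{Re}\mu:\ \mu\text{ an eigenvalue of }J(p)\}.$$
The derivative exists by Lemma 4.3 below.

**Theorem 4.2.** *We have $\lambda(p^\infty)>0$, and for every $\varepsilon\in(0,1)$,*
$$t_{\rm TV}(\varepsilon)=(1+o(1))\,\frac{N\log N}{2\lambda(p^\infty)}.$$

The leading term does not depend on $\varepsilon$, so the worst-case distance falls from near one to near zero within $o(N\log N)$ sweeps.

### 4.2 Averaging over the shape

Write $z=x-x^*$. By Lemma 2.1, under $\nu$ we have $z_\ell=\log(\gamma_\ell/N_\ell)-\log(\gamma_1/N_1)$, with independent $\gamma_\ell\sim\text{Gamma}(N_\ell+\mathbf 1(\ell=1))$. Therefore
$$\mathbb E_\nu z=O(N^{-1}),\quad\mathbb E_\nu|z|^4=O(N^{-2}),\quad\operatorname{Cov}_\nu(z)\succeq I/N,\quad\nu(|z|>1)\le Ce^{-cN}. \tag{4.3}$$

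**Lemma 4.3.** *The matrix $J(p)$ exists and is continuous in $p$. There is a function $Y$ of the state, with $|Y-z|\le C(1+|z|)/N$, whose value $Y'$ after one sweep satisfies, whenever $|z|\le1$,*
$$\mathbb E[Y'\mid w]=\Big(I-\frac{J(p)}N\Big)Y+O\Big(\frac{|Y|^2}N+\frac1{N^2}\Big),\qquad\mathbb E\big[|Y'-Y|^2\mid w\big]\le\frac C{N^2}. \tag{4.4}$$

*Proof.* *Comparison with the frozen chain.* Let $|z|\le1$, and let $\theta=\theta^1$ at the start of the sweep. With $S_{kk}=0$, the conditional density of row $k$ of $S$ in the actual sampler is
$$\frac{\kappa_k}{N^{K-1}}\Big(\prod_{\ell\ne k}\theta^k_\ell e^{S_{k\ell}/N}\Big)\Big(\sum_\ell\theta^k_\ell e^{S_{k\ell}/N}\Big)^{-(N_k+K-1)}.$$
By the inequalities of Jensen and Hoeffding, the logarithm of the last sum is $\sum_\ell\theta^k_\ell S_{k\ell}/N+O(|S|^2/N^2)$. Together with (4.2), this shows that the joint density of $S$ is $e_\theta(S)\exp\{O((1+|S|)^2/N)\}$.

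For the tails, (2.1) and (2.3) give $\theta^{k+1}_\ell\ge e^{-\zeta_k}\theta^k_\ell$. Hence $s_{k\ell}\le\sum_{j<k}\zeta_j+\zeta_k/\theta_\ell$, and $|S|\le C\sum_kN_k\zeta_k$ has uniformly exponential tails. Splitting at $|S|=\sqrt N$ shows that the density of $S$ differs from $e_\theta$ by $O(1/N)$ in $L^1((1+|S|)\,dS)$. In the same space, $e_\theta$ is a smooth function of $(p,x)$.

*Two corrections.* Let $\Pi$ and $\pi$ be the kernel and stationary law of the frozen chain at $\theta=p$. For a bounded function $F$ of the shape, Lemma 4.1 shows that $\hat F=\sum_{t\ge0}(\Pi^tF-\pi F)$ is bounded. It solves $\Pi\hat F-\hat F=\pi F-F$.

Take $F(\sigma)=\int D(\sigma,S)e_p(S)\,dS$, which is bounded by (4.2), and put $\tilde D=D+\hat F(\sigma')-\hat F(\sigma)$. Then $\int\tilde De_p=b(x^*)$ for every shape. Taylor's formula gives, uniformly in $\sigma$,
$$\int\tilde D\,e_\theta=b(x^*)-B(\sigma)z+O(|z|^2),$$
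for a bounded matrix-valued function $B$. Average this identity under the stationary law of the frozen chain at $\theta$. The left side becomes $b(x)$, and by Lemma 4.1 that law tends to $\pi$ in total variation as $\theta\to p$. Thus $J(p)$ exists and equals $\pi B$. It is continuous in $p$ because the series involved converge uniformly.

Now define $Y=z+\{\hat F(\sigma)-\hat B(\sigma)z\}/N$. Then
$$N(Y'-Y)=\tilde D-\{\hat B(\sigma')-\hat B(\sigma)\}z-\hat B(\sigma')D/N .$$
This is $O(1+|S|)$, which proves the second bound in (4.4). Since $\Pi\hat B-\hat B=J(p)-B$, its conditional mean is $b(x^*)-J(p)z+O(|z|^2+1/N)$. Under $\nu$ the mean of $Y'-Y$ is zero. By (4.3) and the Cauchy–Schwarz inequality, the region $|z|>1$ contributes an exponentially small amount to that mean. Hence $b(x^*)=O(1/N)$, and (4.4) follows. ∎

### 4.3 Proof of Theorem 4.2

*Positivity.* Let $\mu$ be an eigenvalue of $J(p)$ with real part $\lambda(p)$, and let $v$ be a corresponding unit left eigenvector, possibly complex. Put $\phi=v^\top Y$ and $\rho=1-\mu/N$. By (4.3) and (4.4), $\|P\phi-\rho\phi\|_2=O(N^{-2})$ and $\operatorname{Var}_\nu\phi\ge c/N$. Theorem 3.1(a) then gives $|\rho|\le1-c/N+O(N^{-3/2})$. So $\lambda:=\lambda(p^\infty)>0$.

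*Local contraction.* Fix $0<\eta\le\lambda/4$. By Lyapunov's theorem there is an inner product such that $\langle h,J(p^\infty)h\rangle\ge(\lambda-\eta/2)|h|^2$ for all $h$. We use its norm from now on, and let constants depend on $\eta$. By (4.4), for large $N$ and $Y$ in a small fixed ball around zero,
$$\mathbb E\big[|Y'|^2\mid w\big]\le\{1-2(\lambda-\eta)/N\}|Y|^2+C/N^2 .$$
Let $\mathsf T$ be the exit time from that ball. Stopping and iterating give
$$\mathbb P(\mathsf T\le t)\le C\Big(|Y_0|^2+\frac t{N^2}\Big),\qquad\mathbb E\big[|Y_t|^2\mathbf 1(\mathsf T>t)\big]\le e^{-2(\lambda-\eta)t/N}|Y_0|^2+\frac CN. \tag{4.5}$$

*Upper bound.* By Lemma 2.2(a), the stationary polytope shrinks to $\{p^\infty\}$ in probability. Theorem 3.1(b) therefore shows that $Y=o_{\mathbb P}(1)$ after $\lceil N\sqrt{\log N}\rceil$ sweeps, uniformly over initial states. By (4.5), after $\lceil N\log N/\{2(\lambda-\eta)\}\rceil$ further sweeps we have $z=O_{\mathbb P}(N^{-1/2})$, so $V(\theta^1)=O_{\mathbb P}(1)$. One sweep later, (2.3) and (4.2) give
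$$Q\le V(\theta^1)+|S|+\sum_kN_k\zeta_k=O_{\mathbb P}(1).$$
From any state with $Q\le\log N$, Proposition 3.3(c) brings the distance below $\varepsilon/2$ in $O(N\log\log N)$ sweeps. As $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* Take $\eta=\lambda/4$. Start from $\sigma=0$ and a position with $|z|\asymp|v^\top z|\asymp1/\log N$. Fix $\beta\in(0,1)$ and let $t=\lfloor\beta N\log N/(2\lambda)\rfloor$, so that $|\rho|^t=N^{-\beta/2+o(1)}$. By (4.5), $\mathbb P(\mathsf T>t)\to1$. On that event,
$$\phi_t=\rho^t\phi_0+\sum_{i<t}\rho^{t-1-i}(\phi_{i+1}-\rho\phi_i)\mathbf 1(\mathsf T>i).$$
Split each summand into its conditional mean and a martingale difference. By (4.4), the martingale part has second moment $O(1/N)$. By (4.4) and (4.5), the other part has expected modulus at most
$$\frac CN\sum_{i<t}|\rho|^{t-1-i}\Big(e^{-3\lambda i/(2N)}|Y_0|^2+\frac1N\Big)=O\Big(|\rho|^t|Y_0|^2+\frac1N\Big).$$
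Hence $\phi_t=\rho^t\phi_0(1+o_{\mathbb P}(1))$, and $\sqrt N|\phi_t|\to\infty$ in probability. Under $\nu$, the variable $\sqrt N\phi$ is tight. The total variation distance at time $t$ therefore tends to one. ∎

## 5 Applications

### 5.1 Two categories

Here $D=S_{12}-S_{21}$, so $b=1/(p_1\theta_2)-1/(p_2\theta_1)$ and $\lambda(p)=1/(p_1p_2)$. The cutoff is at $\frac12p_1p_2N\log N$. This agrees with the exact Wasserstein rate of Jacob et al. (2021) and Diaconis and Wang (2021), since
$$\frac{N_1N_2}{(N_1+1)(N_2+1)}=1-\frac{\lambda(p)}N+O(N^{-2}).$$

### 5.2 Three categories

The frozen chain can still be solved. Take indices modulo 3 and positions modulo constant vectors. Before row $k$ is updated, subtract a gradient so that $d(\cdot,k)=0$. Write $i=k-1$, $j=k+1$ and $X=w_{ij}$.

Since $\min(w_{ij},w_{ik})=0$, the update gives $d(i,j)=\min(X,S_{kj})$ and $d(k,j)=\min(S_{kj},S_{ki}+X)$. Passing from $\theta^k$ to $\theta^{j}$ thus raises coordinate $j$ by $\min(X,S_{kj})$ and lowers coordinate $k$ by $\min\{S_{ki},(S_{kj}-X)_+\}$. The next value of $X$ is
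$$X'=\{S_{ki}-(S_{kj}-X)_+\}_+ .$$
By lack of memory, $X'$ is Exponential with rate $p_k\theta_i$ given that it is positive. Let $q_k=\mathbb P(X'>0)$ and $q_k'=\mathbb P(S_{kj}>X)$ at stationarity. Then
$$q'_k=1-\frac{p_kq_{k-1}}{p_k+p_{k-1}},\qquad q_k=1-\frac{q'_k\theta_{k-1}}{1-\theta_k},\qquad b_k=\frac{q_{k+1}}{(1-p_k)\theta_k}-\frac{q'_k}{p_k(1-\theta_k)}.$$
These equations determine $\lambda(p)$ for every $p$.

For equal counts, put $\theta_k=(1+z_k)/3$ with $\sum_kz_k=0$, and $q_k=2/3+\dot q_k$. To first order,
$$\dot q_k-\tfrac14\dot q_{k-1}=\tfrac16(z_{k+1}-z_{k-1}),\qquad b_k=\tfrac92\big(\dot q_{k+1}+\tfrac12\dot q_{k-1}-z_k\big).$$
Substitute $z_k=\omega^k$, with $\omega$ a non-real cube root of unity. The eigenvalues of $J(p)$ are $9(2-\bar\omega)/(4-\bar\omega)=\frac37(12\pm\sqrt{-3})$. Thus $\lambda=36/7$, and for every $\varepsilon\in(0,1)$,
$$t_{\rm TV}(\varepsilon)=(1+o(1))\,\tfrac7{72}\,N\log N .$$

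## 6 Discussion

For a given number of categories, the second largest count governs the convergence of the sampler. A single very large count does not change the order of the relaxation time or of the Wasserstein mixing time. It affects the total variation mixing time only through a logarithm.

Several questions remain. The order $n\log N$ in total variation is proved sharp when the counts are proportional, and when $n\le N^{1-\eta}$ for a fixed $\eta>0$, but not in every intermediate regime. We have no closed form for $\lambda(p)$ when $K\ge4$. Finally, we do not claim that the powers of $K$ in Theorem 3.1 are optimal. In the experiments of Jacob et al. (2021) with ten observations per category, convergence barely slows as $K$ grows. This suggests asking whether the relaxation time is at most $Cn$ for a universal constant $C$.

## Appendix A: Estimates for the target

*On Lemma 2.1.* Equation (2.1) of Dempster (1972) states that $\nu(\theta\in\mathcal F)$ is the Multinomial probability of the counts. It also equals $Z^{-1}\prod_k\theta_k^{N_k}$, which gives $Z$.

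The Dirichlet parameters can be checked as follows. Add a uniform point to category $j$. It leaves $\theta^k$ feasible, and hence unchanged, with probability $\theta^k_j$. Conversely, in the enlarged sample, removing a point of category $k$ never changes $\theta^k$. If $j\ne k$, almost surely exactly one of the $N_j+1$ points changes it when removed, namely the point giving the first edge of the shortest path from $j$ to $k$. Exchangeability and the formula for $Z$ yield
$$\mathbb E_\nu[\theta^k_j\,g(\theta^k)]=\frac{N_j+\mathbf 1(j=k)}{N+1}\,\mathbb E_{\nu'}[g(\theta^k)]$$
for bounded $g$, where $\nu'$ is the enlarged target. This recursion gives the stated Dirichlet moments.

*Proof of Lemma 2.2.* Let $\psi(z)=e^z-1-z$, and write $\theta^1=\gamma/\sum_\ell\gamma_\ell$ with independent Gamma variables. Then
$$\sum_\ell N_\ell\,\psi\Big(\log\frac{\gamma_\ell}{N_\ell}\Big)=V(\theta^1)+N\psi\Big(\log\frac{\sum_\ell\gamma_\ell}N\Big)\ge V(\theta^1).$$
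For $a\ge1$ and $G$ distributed as Gamma$(a)$ or Gamma$(a+1)$, direct integration and Stirling's bounds give
$$\mathbb E\exp\Big\{\frac a2\,\psi\Big(\log\frac Ga\Big)\Big\}=\Big(\frac{2a}e\Big)^{a/2}\frac{\Gamma(a/2)}{\Gamma(a)}\le\sqrt2\,e^{1/6}<2 .$$
This proves the first bound in (a). Next, $Q\le V(\theta^1)+\sum_kN_k\log(M_k/y_k)$ by (2.1). By (2.3), each of the $K+1$ terms $X$ on the right has $\mathbb E_\nu e^{X/2}\le2^K$. Hölder's inequality gives the second bound.

For (b), note that $V(\theta)=\sum_kN_k\psi(z_k)$ and $\psi(z)\ge z^2/(2+|z|)$. So $|z_k|\le\sqrt{2L/N_k}+L/N_k$. As $N_r\ge N_k$, the same bound holds for $|z_r|$, which proves the first claim. The identity $\sum_kN_kz_k=-V(\theta)$ gives $N_r|z_r|\le L+2(K-1)R$, and the second claim follows. Finally, $e^{z_k}\le1+L+z_k\le1+L+e^{z_k}/2$. ∎

*Proof of Lemma 2.3.* Take $\bar h_k=p_k^{N_k}\prod_{\ell\ne k}(p_\ell+1/N_k)$. For $\theta\in\mathcal F(w)$, put $b_\ell=\theta_ke^{w_{k\ell}}-\theta_\ell\ge0$. Then
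$$\frac{h_k(w)}{\bar h_k}=\Big(\frac{\theta_k}{p_k}\Big)^{N_k}\Big(1+\sum_{\ell\ne k}b_\ell\Big)^{-(N_k+K-1)}\prod_{\ell\ne k}\frac{\theta_\ell+b_\ell}{p_\ell+1/N_k}. \tag{A.1}$$
Suppose $V(\theta)\le L$. By Lemma 2.2(b) and Bernoulli's inequality, each factor of the last product is at most
$$\max(2+2L,\,N_kb_\ell)\le K(2+2L)(1+b_\ell)^{1+N_k/(K-1)}.$$
Hence $\sum_k\log_+(h_k/\bar h_k)\le4KR+K^2\log\{K(2+2L)\}$. This is at most $CU$, because $K\le L$ and $K^2\sqrt L\le U$.

For the second bound, use (A.1) with $\theta=\theta^k$. Under $\nu$ we then have $b_\ell=E_{k\ell}/G_k$ as in (2.2). Since $M_k\ge\theta^1_k$,
$$\log_+\frac{\bar h_k}{h_k}\le N_k\Big|\log\frac{\theta^1_k}{p_k}\Big|+(N_k+K-1)\zeta_k+\sum_{\ell\ne k}\Big(\log_+\frac{p_\ell}{\theta^k_\ell}+\log_+\frac{G_k}{N_kE_{k\ell}}\Big).$$
Lemma 2.2(a) gives $\mathbb E_\nu V(\theta^1)\le2K\le L$. By Lemma 2.2(b) and Jensen's inequality, the first terms have total expectation at most $4KR$. By (2.3), the second term has expectation at most $K(1+\log K)$. Each $\log_+$ term in the last sum has expectation at most $C$, by the Gamma representation of $\theta^k$. Summing over $k$ gives $CU$. ∎

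## Appendix B: Triangular maps

A map $\Theta$ is increasing and triangular if its $i$-th coordinate $\Theta_i$ depends only on $x_1,\ldots,x_i$ and is non-decreasing in $x_i$. The derivatives $\partial_i\Theta_i$ then exist almost everywhere. For Borel $g\ge0$,
$$\int g(\Theta(x))\prod_i\partial_i\Theta_i(x)\,dx\le\int g(x)\,dx, \tag{B.1}$$
where the left integral is over the domain of $\Theta$. In one dimension this is the change of variables inequality for a monotone function on an interval. The general case follows by integrating the coordinates from last to first.

Given probability densities $f$ and $g$, the map $\Phi$ of Rosenblatt (1952) and Knothe (1957) matches their successive conditional distribution functions. It is increasing and triangular, and it transports $f$ to $g$. For $f$-almost every $x$,
$$f(x)=g(\Phi(x))\prod_i\partial_i\Phi_i(x). \tag{B.2}$$

No smoothness is required. In one dimension the distribution functions satisfy $F=G\circ\Phi$. At $f$-almost every $x$, the map $\Phi$ is differentiable and $F'(x)=f(x)$. Also $G'(\Phi(x))=g(\Phi(x))$ at $f$-almost every $x$, because the image law is absolutely continuous. The chain rule gives (B.2) in this case. Multiplying the resulting identities for the successive conditional densities gives the general case.
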